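# UNITING CONTROL FOR INPUT-TO-OUTPUT STABILIZATION OF NONLINEAR DETECTABLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

*Abstract*—A local and a global control are united by a supervisor that reads a noisy output and obeys an arbitrary dwell time. The global loop is assumed practically input-to-output stable. The local loop is assumed locally input-to-output stable and forward complete with a uniform growth bound. Global input-to-output stability with respect to disturbances and noise is then achievable if and only if the local loop is detectable and one fixed sublevel set can be steered robustly, in bounded time, to the local domain. The transient time is estimated explicitly. For analytic systems with a proper regulated output the second condition reduces to pointwise reachability; for smooth systems it does not. A pendulum is swung up from every initial state by a supervisor that reads only its energy.

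## I. INTRODUCTION

A control that performs well near a target often has a small domain of attraction, while a control that works globally may only bring the trajectories near the target from time to time. A uniting supervisor switches between the two and leaves the local control untouched near the target. In applications it should also guarantee a transient time despite disturbances and imperfect sensors.

Uniting by state feedback was studied in [2], [3], and under disturbances in [4], [5]. Efimov and Fradkov [1] treated two controls that stabilize different outputs. Their supervisor reads the regulated output exactly. It gives a transient time when there is no disturbance, and otherwise gives bounds with nonvanishing offsets. For output feedback, Prieur and Teel [6] united two controllers with a common target under input-output-to-state stability of the plant; see also [8]. Sanfelice and Prieur [7] allowed different compact targets. They assumed output-to-state stability of both loops and obtained semi-global stabilization. The conditions in [1], [6]–[8] are sufficient ones.

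In this paper Theorem 1 of [1] is strengthened in three ways, under its standing assumptions on the two loops.

1. The supervisor reads an arbitrary noisy output that vanishes on the target. When the local stability estimate tolerates small disturbances, we give *necessary and sufficient* conditions for uniting with global input-to-output stability (IOS) without offset. The target need not be compact.
2. Under these conditions the transient time estimate holds for small nonzero disturbances and noise, with the asymptotic gain of the local control.
3. For analytic systems with a proper regulated output, the conditions become detectability of the local loop and pointwise reachability of its domain. No observability of the global loop is assumed.

To our knowledge these characterizations are new. Unlike [6], [7], we keep from [1] the forward completeness of the local loop, and we do not treat the hybrid controllers of [7].

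Several ideas are borrowed. Switching through increasing guesses goes back to [9], and state-dependent dwell times to [10]. The analytic case uses a switching version of Sussmann's universal inputs [11] and the scheme "experiment, then steer" of Sontag's abstract regulation theory [12]. Zero-detectability is a known necessary condition for undisturbed output feedback stabilization [12], [13]. Our detectability notion is that of [14], [15].

Section II shows why bounded waiting times cannot solve the problem. Section III contains the supervisor and the theorems, and Section IV treats the pendulum.

## II. MOTIVATING EXAMPLE

Let $\dot x=u+(d,0,0)$, $x\in\mathbb R^3$, let the supervisor read $z=x_1$, and let

$$u_l=(-\sin x_1,\;-x_2,\;-x_3+x_2^2),\qquad u_g=(1-x_1,\;-x_2+x_3^2,\;-x_3).\tag{1}$$

For $d=0$ the control $u_l$ stabilizes the origin with basin $|x_1|<\pi$, and $u_g$ globally stabilizes the point $(1,0,0)$ of this basin. In each loop the unmeasured pair $(x_2,x_3)$ is globally asymptotically stable.

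Take any causal supervisor with dwell time $\tau_D>0$, and let $x_1(0)=1$. At $t_0=0$ and at each switching instant $t_j$, let the disturbance start moving $x_1$ at constant speed to $\pi$ if $u_l$ is on, and to $1$ if $u_g$ is on. The motion takes time $\tau_D$. After it $d=0$, and $x_1$ rests until the next switch. Thus $|d|\le\pi+\pi/\tau_D$, and the instants $t_j$ do not depend on $x_2,x_3$.

Suppose that $t_{j+1}-t_j\le W$ for all $j$. Put $c=\min\{e^{-s}-e^{-2s}:\tau_D\le s\le W\}$ and $x_2(0)=x_3(0)=2/c$. Let $q_j$ be $x_2(t_j)$ if $u_l$ starts at $t_j$, and $x_3(t_j)$ otherwise. Both coordinates stay positive, and integration of (1) gives $q_{j+1}\ge cq_j^2$. Hence $cq_j\ge2^{2^j}$, and a bounded disturbance has produced an unbounded solution.

Every supervisor that keeps the solutions of this system bounded must therefore wait for arbitrarily long periods in this experiment. For $x_2=x_3=0$ the state spends these periods at a wrong rest point with $d=0$. So, in general, waiting times have to grow, and transient estimates have to be counted from the start of the supervisor.

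## III. MAIN RESULT

The plant is

$$\dot x=f(x,u,d),\qquad y=h(x),\qquad\psi=\eta(x),\qquad z=k(x)+\nu.\tag{2}$$

The state space $X$ is $\mathbb R^n$, where some coordinates may be angles modulo $2\pi$. The functions $f,h,\eta,k$ and the controls $u_l(x),u_g(x)$ are continuous. The *local* and *global loops* are $\dot x=f_i(x,d):=f(x,u_i(x),d)$, $i\in\{l,g\}$. If solutions are not unique, estimates refer to all of them.

The disturbance $d$ is measurable. Its size $\|d\|$ is either $\operatorname{ess\,sup}|d|$, as in all our examples, or $\max\{\operatorname{ess\,sup}|d|,\int_0^\infty\omega(|d|)\,dt\}$ with a fixed $\omega\in\mathcal K$. The noise $\nu$ is right-continuous and acts on the supervisor's measurement. We write

$$D=\max\{\|d\|,\ \sup|\nu|\}<\infty .$$

The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Throughout, $\eta$ has a zero and

$$|h|\le\rho(|\eta|),\qquad|\eta|\le\chi(|h|),\qquad|k|\le\zeta(|\eta|),\tag{3}$$

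where $\zeta\in\mathcal K$, while $\rho,\chi$ are nondecreasing and need not vanish at zero. Put $X_r=\{x:|\eta(x)|\le r\}$.

Fix any $\tau_D>0$. A *word* is a finite sequence of letters $(i,s)$, $s\ge0$, each meaning "apply $u_i$ for time $s$". It is *admissible* if all its durations are at least $\tau_D$. A *supervisor* assigns to $z(\cdot)$ a right-continuous signal $i(t)\in\{l,g\}$ whose intervals of constancy have length at least $\tau_D$, with $i(t)$ determined by $z|_{[0,t]}$. The control is $u=u_{i(t)}(x)$. When both loops are forward complete, closed-loop solutions are obtained switch by switch and extend to all $t\ge0$.

**Definition 1.** *A supervisor is uniting if*

1) *$i(t)\equiv l$ whenever $D=0$ and $|\psi(0)|$ is below some positive constant;*

2) *there are $\beta''\in\mathcal{KL}$, $\gamma''\in\mathcal K$ such that for all initial states, disturbances and noises*

$$|\psi(t)|\le\beta''(|\psi(0)|,t)+\gamma''(D),\qquad t\ge0.\tag{4}$$

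**Assumption 1.** *The global loop is forward complete, and for some $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$, $\sigma\ge0$ it satisfies*

$$|y(t)|\le\beta(|y(0)|,t)+\gamma(\|d\|)+\sigma.\tag{5}$$

**Assumption 2.** *The local loop is forward complete. For some nondecreasing $\alpha$, some $\beta'\in\mathcal{KL}$, $\gamma'\in\mathcal K$, $\Delta>0$ and a margin $\mu\ge0$ it satisfies*

$$|\psi(t)|\le\alpha(\max\{t,|\psi(0)|,\|d\|\}),\tag{6}$$

$$|\psi(t)|\le\beta'(|\psi(0)|,t)+\gamma'(\|d\|)\quad\text{if }|\psi(0)|\le\Delta,\ \|d\|\le\mu.\tag{7}$$

With $\mu=0$ these follow from Assumptions 1 and 2 of [1]. The next two assumptions will turn out to be necessary.

**Assumption 3** (detectability). *For some $\beta_z\in\mathcal{KL}$, $\gamma_z\in\mathcal K$ the local loop satisfies*

$$|\psi(t)|\le\beta_z(|\psi(0)|,t)+\gamma_z\Big(\max\Big\{\|d\|,\ \sup_{[0,t]}|k(x)|\Big\}\Big).\tag{8}$$

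**Assumption 4** (capture). *There are $\delta>\sigma$, $T_c\ge0$, a margin $\mu\ge0$, and a rule, causal in $z$, that always applies an admissible word of duration at most $T_c$ and stops. If $|y(0)|\le\delta$ and $D\le\mu$, it stops in $X_\Delta$.*

The capture rule has to succeed only on one sublevel set and for small inputs. In [1] one has $k=\eta$, so (8) is automatic, and convergence is proved under the following condition on the undisturbed global loop, for some $\delta>\sigma$ and $T_{\Delta,\delta}>0$:

$$|y(t)|\le\delta\ \text{ on }[0,T_{\Delta,\delta})\ \Longrightarrow\ |\psi(t')|\le\Delta\ \text{ for some }t'\in[0,T_{\Delta,\delta}).\tag{9}$$

Corollary 2 shows that this is a special case of Assumption 4.

To construct the supervisor, take the smaller of the two margins. Decrease it, keeping it positive if it was positive, and choose $\varepsilon>0$ so that

$$\gamma(\mu)+\sigma<\delta,\qquad\gamma_z\big(\zeta(\gamma'(\mu)+2\varepsilon)+2\mu\big)\le\Delta/2.\tag{10}$$

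With superscripts denoting iterates and $N_c=1+\lfloor T_c/\tau_D\rfloor$, define

$$\begin{aligned}
b(t)&=\zeta(\beta'(\Delta,t)+\gamma'(\mu)+\varepsilon)+\mu,\\
\theta(r)&=\min\{t\ge\tau_D:\ \beta(\rho(r),t)+\gamma(\mu)+\sigma\le\delta\},\\
a(s)&=\max\{s,\ \alpha(\max\{s,\tau_D,T_c\}),\ \chi(\beta(\rho(s),0)+\gamma(s)+\sigma)\},\\
\Gamma(s)&=\max\{a^{N_c}(s),\ \beta_z(a(s),0)+\gamma_z(b(0)+s)\}.
\end{aligned}$$

Choose any positive increasing sequence $\kappa_j\to\infty$, $j\ge0$, and set

$$r_j=\Gamma^{3j+1}(\kappa_j),\qquad J(s)=\min\{j:\kappa_j\ge s\}.\tag{11}$$

The supervisor works in cycles $j=0,1,\dots$ Cycle $j$ starts at $t_j$, with $t_0=0$, and has three stages:

$$\begin{aligned}
&\text{L: apply }u_l\text{ until }t_j'=\min\{t\ge t_j+\tau_D:\ |z(t)|\ge b(t-t_j)\};\\
&\text{G: apply }u_g\text{ for the time }\theta(r_j);\\
&\text{C: run the capture rule.}
\end{aligned}\tag{12}$$

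Stage L lasts forever if its threshold is never reached. The number $r_j$ is a guess of $|\psi(t_j')|$. It is chosen to overtake all the growth that earlier wrong guesses can cause.

To state the estimates, fix $T_\varepsilon\ge\tau_D$ with $\beta'(\Delta,T_\varepsilon)\le\varepsilon$ and introduce the nondecreasing functions

$$\begin{aligned}
R(s)&=\max\{s,\ \chi(\delta+\gamma(s))\},\\
M(s)&=\max\{\Gamma^{3J(s)+2}(s),\ \Gamma^3(R(s))\},\\
B(s)&=M\big(\max\{s,\ \Delta/2+\gamma_z(b(0)+s)\}\big),\\
S(s)&=2T_\varepsilon+\min\{t\ge0:\ \beta_z(M(s),t)\le\Delta/2\},
\end{aligned}$$

$$T(s)=\sum_{j=0}^{J(s)}\big[S(s)+\theta(r_j)+T_c\big].\tag{13}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. If Assumptions 3 and 4 hold, then the supervisor (12) has the following properties for every $s\ge\max\{|\psi(0)|,D\}$.*

*(a) For inputs of any size,*

$$|\psi(t)|\le M(s)\ \text{ for }t\ge0,\qquad|\psi(t)|\le B(D)\ \text{ for }t\ge T(s),\tag{14}$$

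*and $y$ is bounded accordingly by (3).*

*(b) If $D\le\mu$, then stage G occurs at most $J(s)+1$ times, and*

$$i(t)=l,\qquad|\psi(t)|\le\beta'(\Delta,t-T(s))+\gamma'(\|d\|)\qquad\text{for }t\ge T(s).\tag{15}$$

*If also $|\psi(0)|\le\Delta$, then $i(t)\equiv l$.*

*(c) If $\mu>0$, the supervisor is uniting.*

*Conversely, if any uniting supervisor exists, then Assumption 3 holds and Assumption 4 holds with a positive margin. Thus, when the margin in Assumption 2 is positive, these two conditions are necessary and sufficient.*

**Proof.** Every interval in (12) has length at least $\tau_D$, so (12) is a supervisor. Statements about a cycle below apply to those of its stages that occur.

*Step 1: growth in one stage.* Suppose $D\le s$ and $|\psi|\le s$ at the beginning of a stage. We claim that $|\psi|\le\Gamma(s)$ throughout it. By (3), (5), (6), the bound $s$ grows to at most $a(s)$ during a global interval of any length, or a local interval of length at most $\max\{\tau_D,T_c\}$. This covers stage G, stage C (which has at most $N_c$ letters), and the first $\tau_D$ time units of stage L. In the rest of stage L,

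$$|k(x(t))|\le b(t-t_j)+D\le b(0)+D,\qquad t_j+\tau_D\le t<t_j'.\tag{16}$$

Applying (8) from $t_j+\tau_D$ proves the claim.

*Step 2: boundedness.* Call cycle $j$ *good* if $|\psi(t_j')|\le r_j$. By (5), stage G of a good cycle ends with $|y|\le\delta-\gamma(\mu)+\gamma(D)$. Hence it ends with

$$|\psi|\le R(D),\qquad\text{and with }|y|\le\delta\text{ if }D\le\mu.\tag{17}$$

Suppose $D\le s'$ and $|\psi(t_j')|\le\Gamma(s')$ for some $j$ and $s'$. Step 1 gives $|\psi(t'_{j+m})|\le\Gamma^{3m+1}(s')$. By (11), all cycles $j+m$ with $m\ge J(s')$ are good. From $t_j'$ to the end of stage G of cycle $j+J(s')$ we have $|\psi|\le\Gamma^{3J(s')+2}(s')$. From then on (17) is restored every third stage, so $|\psi|\le\Gamma^3(R(D))$. Thus

$$D\le s',\ \ |\psi(t_j')|\le\Gamma(s')\ \Longrightarrow\ |\psi(t)|\le M(s')\ \text{ for all }t\ge t_j'.\tag{18}$$

Step 1 and (18) with $j=0$, $s'=s$ give the first bound in (14). They also show that all cycles from $J(s)$ on are good.

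*Step 3: ultimate bound.* If stage L lasts at most $S(s)$ in each of the cycles $0,\dots,J(s)$, then cycle $J(s)$ ends by time $T(s)$. Afterwards $|\psi|\le\Gamma^3(R(D))\le B(D)$.

Otherwise let $j\le J(s)$ be the first cycle whose stage L is longer. Then $t_j+S(s)\le T(s)$. Apply (8) from $t_j+\tau_D$, using (16) and $|\psi|\le M(s)$. From $t_j+S(s)$ to the end of this stage we get

$$|\psi|\le s':=\max\{D,\ \Delta/2+\gamma_z(b(0)+D)\}.$$

If the stage ends, (18) gives $|\psi|\le M(s')=B(D)$ afterwards. This proves (a).

*Step 4: small inputs.* Let $D\le\mu$. A stage L that starts in $X_\Delta$ never ends, because (3) and (7) give

$$|z(t)|\le\zeta(\beta'(\Delta,t-t_j)+\gamma'(\mu))+\mu<b(t-t_j).$$

A stage L that lasts longer than $S(s)$ never ends either. Indeed, on $[t_j+T_\varepsilon,t_j')$ the first inequality in (16) gives $|k(x)|\le\zeta(\gamma'(\mu)+2\varepsilon)+2\mu$. By (8), applied from $t_j+T_\varepsilon$, and by (10), we have $|\psi(t^*)|\le\Delta$ at $t^*=t_j+S(s)-T_\varepsilon$. From $t_j+S(s)$ on, (7) then gives $|z(t)|\le\zeta(\varepsilon+\gamma'(\mu))+\mu<b(t-t_j)$.

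If none of the cycles $0,\dots,J(s)$ has such a long stage, the good cycle $J(s)$ ends by time $T(s)$. It ends in $X_\Delta$ by (17) and Assumption 4. In both cases there is $t^*\le T(s)$ with $|\psi(t^*)|\le\Delta$ and $i(t)=l$ for $t\ge t^*$. Now (7) gives (b).

*Step 5: the IOS estimate.* Let $\mu>0$ and $r=|\psi(0)|$. Put $p(r,t)=0$ for $r\le\min\{\Delta,\mu\}$, and otherwise

$$p(r,t)=M(r+\mu)\,\mathbf 1_{\{t\le T(r+\mu)\}}+\beta'\big(\Delta,\max\{0,t-T(r+\mu)\}\big).$$

Put $q(D)=0$ for $D\le\mu$ and $q(D)=B(D)$ otherwise. Then

$$|\psi(t)|\le\beta'(r,t)+p(r,t)+\gamma'(D)+q(D),$$

as the four possible cases show:

- for $D\le\mu$, $r\le\Delta$, use $i\equiv l$ and (7);
- for $D\le\mu$, $r>\Delta$, use (14) and (15) with $s=r+\mu$;
- for $D>\mu$, $r\le D$, use $|\psi|\le M(D)\le B(D)$;
- for $r>D>\mu$, use (14) with $s=r+\mu$.

The function $p$ is nondecreasing in $r$, vanishes for small $r$, and decreases to zero in $t$. So it has a $\mathcal{KL}$ majorant. The function $q$ is nondecreasing and vanishes near zero, so it has a $\mathcal K$ majorant. This proves (c).

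*Step 6: necessity.* Take any uniting supervisor and start at a zero of $\eta$ with $D=0$. Then $z\equiv0$ by (3), (4), and $i\equiv l$. So the response to the zero measurement is $i\equiv l$.

Given a solution of the local loop and $t>0$, choose $\nu=-k(x)$ on $[0,t)$ and $\nu=0$ afterwards. By causality this solution is a closed-loop solution on $[0,t]$. Hence (4) gives (8) with $\beta_z=\beta''$, $\gamma_z=\gamma''$.

Finally fix $\delta>\sigma$, and choose $\bar t$ and $\mu>0$ with $\beta''(\chi(\delta),\bar t)+\gamma''(\mu)\le\Delta$. Run the supervisor and stop at $\max\{\bar t,\hat t+\tau_D\}$, where $\hat t$ is its last switching instant in $[0,\bar t]$, or $0$ if there is none. This is a capture rule with $T_c=\bar t+\tau_D$. ∎

If $\beta'(\Delta,T_\lambda)\le\lambda$, then (15) gives the accuracy $\lambda+\gamma'(\|d\|)$ after the time $T(s)+T_\lambda$. Noise below the margin has no effect on this accuracy. The function $J$ can be made to grow arbitrarily slowly by the choice of $\kappa_j$. The theorem applies to example (1) with $\psi=x$, $y=x-(1,0,0)$, $\sigma=0$, $\delta=1$, $\Delta=2$ and the empty word as capture rule.

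The growing guesses (11) are not needed when the measurement bounds $\psi$, as it does for $k=\eta$ and $k=h$.

**Corollary 1.** *Let Assumptions 1–4 hold, and let $|\eta|\le\xi(|k|)$ with $\xi$ nondecreasing. Use $r_j=\xi(2|z(t_j')|+\mu)$ in (12), so that no memory passes between cycles. Then (a)–(c) hold with $J\equiv0$, with $R(s)$ replaced by $\max\{R(s),\Gamma(\max\{s,\xi(2s)\})\}$, and with $r_0$ in (13) replaced by $\xi(2\zeta(\Gamma(s))+2s+\mu)$.*

**Proof.** If $|\nu(t_j')|\le|z(t_j')|+\mu$, in particular if $D\le\mu$, then cycle $j$ is good. Otherwise $|k(x(t_j'))|\le2D$, and stage G ends with $|\psi|\le\Gamma(\max\{D,\xi(2D)\})$. So (17), with the new $R$, holds in every cycle. This is the only property of good cycles used in the proof above. The bound on $r_0$ follows from $|z(t_0')|\le\zeta(\Gamma(s))+s$. ∎

Call the system *regular* if $\eta$ is proper (all $X_r$ are compact) and $f_l,f_g$ are locally Lipschitz. Denote then by $\Phi_w$ the undisturbed transition map of a word $w$. By Gronwall's inequality, solutions that start in a compact set and follow a fixed word converge uniformly to the undisturbed ones as $\|d\|\to0$. We refer to this as continuous dependence. For regular systems the margin in Assumption 2 can always be made positive (Lemma A1).

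**Corollary 2.** *Let $k=\eta$, and let Assumption 1, Assumption 2 with $\mu=0$, and (9) hold, as in [1]. Then (a) and (b) hold with $\mu=0$. If the system is regular, then (a)–(c) hold with some $\mu>0$.*

**Proof.** Choose $t_1\ge\tau_D$ with $\beta(\delta,t_1)+\sigma\le\delta$, and put $t_2=t_1+T_{\Delta,\delta}$. By (9), every undisturbed global solution with $|y(0)|\le\delta$ meets $X_\Delta$ during $[t_1,t_2]$. Apply $u_g$ until the first $t\ge\tau_D$ with $|z(t)|\le\Delta+2c$, but not beyond $t_2$. For $c=0$ this is a capture rule with margin zero.

In the regular case choose $t_3\ge\tau_D$ with $\beta'(\Delta,t_3)\le\Delta/2$. By compactness and continuous dependence there is $c>0$ such that the letter $(l,t_3)$ takes $X_{\Delta+3c}$ into $X_\Delta$ whenever $\|d\|\le c$. Append this letter to the rule. For $D\le\mu$ with $\mu\in(0,c]$ small, the disturbed global solution meets $X_{\Delta+c}$ during $[t_1,t_2]$. So the threshold is reached, at a point of $X_{\Delta+3c}$, and the rule stops in $X_\Delta$. Apply Lemma A1 and Theorem 1. ∎

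The first assertion recovers the boundedness and convergence of [1, Theorem 1], with different and generally more conservative constants. The second upgrades them to the estimate (4).

The next theorem reduces Assumption 4 to a property that involves no measurement, no time bound and no perturbation:

$$\text{for each }x\in X\text{ there is an admissible word }w\text{ with }\Phi_w(x)\in X_\Delta.\tag{19}$$

Assumption 1 and (9) imply (19), with a word consisting of one letter $(g,s)$.

**Theorem 2.** *Let the system be regular, let Assumption 1 and Assumption 2 with $\mu=0$ hold, and let $f_l(\cdot,0)$, $f_g(\cdot,0)$ and $k$ be real analytic. Then a uniting supervisor exists if and only if Assumption 3 and (19) hold. It can be taken in the form (12), with a capture rule that uses finitely many samples of $z$ and finitely many words.*

**Proof.** For necessity, Theorem 1 gives Assumptions 3 and 4. Applying $u_g$ long enough to get $|y|\le\delta$, and then the capture rule, gives (19).

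For sufficiency, by Lemma A1 and Theorem 1 it is enough to construct a capture rule with a positive margin. Fix $\delta>\sigma$. The set $K=\{|h|\le\delta\}$ is compact by (3). Write $x\sim x'$ if $k(\Phi_w(x))=k(\Phi_w(x'))$ for all words $w$. Lemma A2 provides admissible words $w_1,\dots,w_N$, each an initial part of the next, such that the map

$$P(x)=\big(k(\Phi_{w_1}(x)),\dots,k(\Phi_{w_N}(x))\big)$$

takes equal values at $x,x'\in K$ only if $x\sim x'$.

Let $p\in P(K)$, and pick $x$ in the compact set $F_p=K\cap P^{-1}(p)$. By (19) there is an admissible $w$ with $\Phi_w(\Phi_{w_N}(x))\in X_\Delta$. For $x'\in F_p$ consider the undisturbed local solution starting at $\Phi_w(\Phi_{w_N}(x'))$. Since $x'\sim x$, its output $k$ equals that of the solution obtained from $x$, and so has norm at most $\zeta(\beta'(\Delta,t))$. By (8), $|\psi|$ is bounded on all these solutions by one constant $C$. Applying (8) again on $[t,2t]$ gives

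$$|\psi(2t)|\le\beta_z(C,t)+\gamma_z\big(\zeta(\beta'(\Delta,t))\big),$$

which tends to zero. Appending a long local letter to $w$, we obtain an admissible word $w^p$ such that

$$\big|\eta\big(\Phi_{w^p}(\Phi_{w_N}(x'))\big)\big|<\Delta/2\tag{20}$$

for all $x'\in F_p$.

The points of $K$ that violate (20) form a compact set whose image under $P$ misses $p$. So there is $c_p>0$ such that (20) holds for all $x'\in K$ with $|P(x')-p|<3c_p$. Cover $P(K)$ by the open balls of radii $c_p$ around the points $p$ of a finite ordered set $\Pi$.

The rule is as follows. Apply $w_N$, and record the vector $\hat p$ of the values of $z$ at the ends of $w_1,\dots,w_N$. Take the first $p\in\Pi$ with $|\hat p-p|<2c_p$ and apply $w^p$. If there is no such $p$, stop.

Let $x(0)\in K$ and $D\le\mu$. For small $\mu>0$, continuous dependence gives $|\hat p-P(x(0))|<\min_{\Pi}c_p$. Then some $p$ is selected, and $|P(x(0))-p|<3c_p$. So (20) holds for $x'=x(0)$. There are finitely many words, so after decreasing $\mu$ the disturbed solution ends in $X_\Delta$. ∎

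In particular, for regular analytic systems satisfying the hypotheses of [1], detectability of the local loop alone decides whether a sensor suffices for uniting.

Theorem 2 fails if $k$ is only $C^\infty$, even under (9). On the circle let

$$\dot x=u+d,\quad u_l=-\sin x,\quad u_g=-\sin(x-\tfrac12),\quad h=0,\quad\eta=1-\cos x,\quad k=\phi(\eta).$$

Here $\phi$ is smooth, $\phi(0)=0$, $\phi(s)\ge s/2$ on $[0,2]$, and $\phi=1$ on $[1,2]$. Take $\Delta\in(1+\cos\frac12,\,2)$. Assumptions 1 and 2 are immediate, and Assumption 3 holds since $\eta\le2k$. Condition (9) holds because $u_g$ has no zero on the arc $\{\eta\ge\Delta\}$.

Let $i(\cdot)$ be the response of any supervisor to $z\equiv1$. Both undisturbed vector fields point out of $I=[\pi/2,3\pi/2]$ at its ends, so $I$ is backward invariant. The sets of initial states whose solutions under $i(\cdot)$ stay in $I$ on $[0,t]$ are therefore nonempty, compact and nested. Since $k=1$ on $I$, a common point of these sets gives a closed-loop solution with $D=0$ and $\psi\ge1$ forever.

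Random choices remove this obstruction.

**Corollary 3.** *Let the system be regular, and let Assumptions 1–3 and (19) hold. There are $\mu>0$ and finitely many admissible words, say $N$, with the following property. Let each stage C in (12) apply one of them, drawn uniformly and independently. Then (14) holds for all draws. For inputs fixed in advance with $D\le\mu$ and any integer $m\ge0$, the estimate (15), with the sum (13) extended to $j=J(s)+m$, holds with probability at least $1-(1-1/N)^{m+1}$.*

**Proof.** Fix $\delta>\sigma$. By (19) and (7), each point of $K=\{|h|\le\delta\}$ has a neighbourhood that one admissible word takes into $X_{\Delta/2}$. Choose $N$ such neighbourhoods covering $K$, and let $T_c$ be the longest duration of their words. For small $\mu>0$ and $D\le\mu$, each point of $K$ is taken into $X_\Delta$ by at least one of these words.

Steps 1–3 do not use the success of stage C, so (14) holds. In Step 4, each stage C of the good cycles $J(s),\dots,J(s)+m$ ends in $X_\Delta$ with conditional probability at least $1/N$. Unless all $m+1$ of them occur and fail, the time $t^*$ exists and is bounded by the extended sum. ∎

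## IV. APPLICATION TO THE PENDULUM SYSTEM

Take the pendulum of [1] on the cylinder, with unit frequency and a disturbance:

$$\dot x_1=x_2,\qquad\dot x_2=-\sin x_1+u\cos x_1+d.$$

Let $\psi=(1+\cos x_1,\,x_2)$, and let $y=\frac12x_2^2-1-\cos x_1$ be the energy error. We use an unsaturated energy control and a periodic local control:

$$u_g=-yx_2\cos x_1,\qquad u_l=1+\cos x_1-2\sin x_1+x_2.$$

The two laws use the state, but the supervisor reads only $z=y+\nu$. This sensor gives the same value on the whole separatrix as at the upper equilibrium. The system is regular and analytic, and (3) holds with $\rho(s)=\zeta(s)=s+s^2/2$ and $\chi(s)=2+\sqrt{2s+4}$.

*Assumption 1.* In the global loop, $U=x_2+\frac14\sin2x_1$ satisfies

$$\dot U=-(y-1)x_2\cos^2x_1-\tfrac12x_2-\sin x_1+d.$$

If $|U|\ge3$, then $y>1$ and $x_2$ has the sign of $U$, so $\frac{d}{dt}|U|\le-\frac12|U|+\frac98+|d|$. Hence $|U(t)|\le e^{-t/2}|U(0)|+3+2\|d\|$. Using $|x_2-U|\le\frac14$, $x_2^2\le2|y|+4$ and $|y|\le\frac12x_2^2+2$, we obtain

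$$|y(t)|\le3e^{-t}|y(0)|+6\|d\|^2+27.$$

*Assumption 2.* The linearization of the local loop at $(\pi,0)$ has characteristic polynomial $s^2+s+1$. Since $|\eta|$ is proper and vanishes only at this point, (7) holds with $\mu=0$ for small $\Delta$. The bound $|\dot x_2|\le|x_2|+5+|d|$ gives forward completeness and (6).

*Assumption 3.* Parametrize the level $y=0$ by $x_1=2\varphi$, $x_2=2\cos\varphi$. On this level the undisturbed local loop has

$$\dot y=x_2u_l\cos x_1=4\cos^2\varphi\,\cos2\varphi\,(1+\cos\varphi-2\sin\varphi),$$

which vanishes at finitely many points. A solution with $y\equiv0$ on $[0,1]$ is therefore constant. So it has $x_2=0$ and $\psi=0$.

Let $\phi_0(E)$ be the supremum of $|\psi(1)|$ over local solutions with $\|d\|\le E$ and $|y|\le E$ on $[0,1]$. It is at most $\chi(E)$. By the preceding observation, compactness and continuous dependence, it tends to zero with $E$. Let $\phi_1(r)$ be the supremum of $|\psi|$ on $[0,1]$ over local solutions with $|\psi(0)|\le r$ and $\|d\|\le r$. It is finite by (6) and tends to zero with $r$ by Lemma A1. Treating $t\le1$ and $t\ge1$ separately, we get

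$$|\psi(t)|\le e^{1-t}\phi_1(|\psi(0)|)+(\phi_0+\phi_1)\Big(\max\Big\{\|d\|,\ \sup_{[0,t]}|y|\Big\}\Big).$$

Majorizing $\phi_0,\phi_1$ by class $\mathcal K$ functions gives (8).

*Condition (19).* In the undisturbed global loop $\dot y=-yx_2^2\cos^2x_1$. So $y$ keeps its sign, $|y|$ does not increase, and $y$ has a limit $y_\infty$.

If $y_\infty\ne0$, then $x_2\cos x_1=0$ on the limit set. There $\sin x_1$ is constant along solutions, so the limit set consists of equilibria and must be $\{(0,0)\}$. Thus $y_\infty=-2$. This is the minimum of $y$, attained only at $(0,0)$, so by monotonicity the solution started there.

For every other solution $y_\infty=0$. Its limit set is a compact invariant subset of the separatrix level of the free pendulum, and so contains $(\pi,0)$. The solution therefore meets $X_\Delta$ at arbitrarily late times. Finally $u_l(0,0)=2$, so some letter $(l,s)$ with $s\ge\tau_D$ moves the point $(0,0)$ elsewhere. This proves (19).

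By Theorem 2 and Corollary 1, for every dwell time there is a supervisor that reads only the noisy energy and provides (4). For small disturbances and noise it executes stage G at most once and gives the time estimate (15). No initial state is excluded, whereas the convergence statement of [1, Corollary 1] omits the lower equilibrium.

## V. CONCLUSION

For a practically stable global loop and a locally input-to-output stable local loop with uniformly bounded growth, uniting with global IOS is possible exactly when the local loop is detectable and a robust capture rule exists. For regular analytic systems the capture condition reduces to pointwise reachability. For regular smooth systems this reduction fails, but a randomized supervisor gives a transient time with any prescribed probability below one. The constants have not been optimized, and the number of words needed in Theorem 2 is not estimated.

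## APPENDIX

The first lemma is a version of the known local robustness of asymptotic stability, cf. [16].

**Lemma A1.** *For a regular system, Assumption 2 with $\mu=0$ implies Assumption 2 with the same $\Delta,\beta'$, some $\gamma'\in\mathcal K$ and some $\mu>0$.*

**Proof.** For $\lambda\in(0,\Delta]$ choose $\tau>0$ with $\beta'(\Delta,\tau)\le\lambda/2$. By continuous dependence there is $m(\lambda)>0$ such that $|\psi(t)|\le\beta'(|\psi(0)|,t)+\lambda/2$ on $[0,\tau]$ whenever $x(0)\in X_\Delta$ and $\|d\|\le m(\lambda)$. By induction $|\psi(j\tau)|\le\lambda$ for $j\ge1$. Hence $|\psi(t)|\le\beta'(\lambda,0)+\lambda/2$ for $t\ge\tau$.

Consider the supremum of $\max\{0,|\psi(t)|-\beta'(|\psi(0)|,t)\}$ over $t\ge0$, $x(0)\in X_\Delta$ and $\|d\|\le r$. It is nondecreasing in $r$, finite for $r\le\mu:=m(\Delta)$, and tends to zero with $r$. Take for $\gamma'$ a class $\mathcal K$ majorant of it on $[0,\mu]$. ∎

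The second lemma uses Frisch's theorem [17]: the ring of germs of real analytic functions along a closed cube in a Euclidean space is Noetherian.

**Lemma A2.** *Let $f_l(\cdot,0)$, $f_g(\cdot,0)$ be analytic and forward complete, let $k$ be analytic, and let $K$ be compact. There are admissible words $w_1,\dots,w_N$, each an initial part of the next, such that $x,x'\in K$ and $k(\Phi_{w_j}(x))=k(\Phi_{w_j}(x'))$ for all $j$ imply $x\sim x'$.*

**Proof.** For a fixed sequence of $m$ modes, $k(\Phi_w(x))$ is analytic in the durations and in $x$ on a neighbourhood of $[0,\infty)^m\times X$. The identity theorem gives two facts.

First, if $x\not\sim x'$, then some admissible word separates their outputs. Indeed, a nonzero analytic function of the durations cannot vanish on $(\tau_D,\infty)^m$.

Second, $x\not\sim x'$ implies $\Phi_w(x)\not\sim\Phi_w(x')$ for every word $w$. It suffices to treat one letter $(i,s)$. Suppose $\Phi_{(i,s)}(x)\sim\Phi_{(i,s)}(x')$. Then for any word $w'$ the analytic function

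$$t\mapsto k\big(\Phi_{w'}(\Phi_{(i,t)}(x))\big)-k\big(\Phi_{w'}(\Phi_{(i,t)}(x'))\big)$$

vanishes for $t\ge s$, hence also at $t=0$. So $x\sim x'$.

Start with $w_1=(l,\tau_D)$, and put $Q_j(x,x')=|k(\Phi_{w_j}(x))-k(\Phi_{w_j}(x'))|^2$. Suppose $Q_1,\dots,Q_j$ vanish at a pair $x\not\sim x'$ in $K\times K$. By the two facts, $w_j$ has an admissible extension $w_{j+1}$ with $Q_{j+1}(x,x')\ne0$.

Lift the angles, and regard the $Q_j$ as analytic functions near a closed cube in $\mathbb R^{2n}$ that covers $K\times K$. Then $Q_{j+1}$ is not in the ideal generated by $Q_1,\dots,Q_j$. By Frisch's theorem this strictly increasing chain of ideals is finite. The construction therefore stops, and the words obtained have the required property. ∎
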